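# Online Multiclass Learning with Unknown Hierarchies and Geometric Margins in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fink, Shalev-Shwartz, Singer and Ullman (2006) proved that their hypothesis sharing Perceptron makes at most $L+C+\sqrt{LC}$ mistakes, where $L$ and $C$ are the loss and complexity of a competitor with a prescribed sharing structure. We give a deterministic polynomial-time algorithm that keeps this guarantee, up to a factor $1+\epsilon$ in $C$, and extends it to a much larger family of competitors. The competitor may add any weighted ensemble of label trees and pairwise normalized linear classifiers, on sets of classes that are never disclosed. For $K$ classes and geometric margin $\gamma$ in the unit ball, the complexity term is $O(K\log^3K/\gamma^2)$. A randomized implementation reduces it to $O(K\log^2K/\gamma^2)$. Under the same margin, the original algorithm can make $2^{\Omega(K)}$ mistakes, and the all-pairs bound is of order $K^2/\gamma^2$. Our bounds hold on non-separable sequences, are free of the dimension, require no knowledge of $K$ or $\gamma$, and are optimal up to the logarithmic factors.

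## 1. Introduction

A librarian files incoming documents under a growing list of subjects. Some distinctions, such as law versus physics, are coarse. Others, such as two branches of optics, are fine. Every document may lie well inside its own subject, and yet a linear scoring rule must give each coarse distinction enough weight to overrule all the finer ones below it. The weights then grow exponentially with the depth of a taxonomy that the librarian has never been shown. This paper asks whether an efficient online learner has to pay for these weights.

Our starting point is the mixing framework of Fink et al. (2006), in which prescribed sets of classes share hypotheses. Its mistake bound charges for the squared norms of the hypotheses needed to separate the scores by one. Later work allows powers of the hinge loss (Beygelzimer et al., 2017), removes the square-root term by randomization (van der Hoeven, 2020; Sakaue et al., 2024), or changes the update criterion (Rachkovskij et al., 2026). These bounds retain the dependence on the norms. A known taxonomy can be built into the learner (Dekel et al., 2004). Fink et al. leave open how to proceed when the sharing structure is unknown.

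With two classes, the norm of the competitor is simply the reciprocal of its geometric margin, the distance from the examples to the decision boundary. With more classes the two notions differ (Tatsumi & Tanino, 2014). Diakonikolas et al. (2026) use exploding weights to show that the multiclass Perceptron needs superpolynomially many examples even on noiseless Gaussian data. The usual remedy is to learn every pair of classes separately (Platt et al., 2000; Guruganesh et al., 2021; Diakonikolas et al., 2026). One Perceptron per pair makes $O(K^2/\gamma^2)$ mistakes on data with geometric margin $\gamma$. We know of no better published dimension-free bound for a polynomial-time learner.

We reduce this quadratic dependence to a nearly linear one, in polynomial time and with coefficient one on the loss. The algorithm is the mixing Perceptron with logarithmically many extra features, each computed by convex programming. It competes with every *ranker*, a family of pairwise separators that orders the classes consistently along almost every direction. Linear classifiers and label trees are both rankers. The analysis projects a ranker on a Gaussian direction, which leaves only an ordering of the classes, whatever the sizes of the weights.

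Several tools are borrowed. Hazan et al. (2012) showed how to compete efficiently with all orderings by factoring their comparison matrices. The log-determinant regularizer for such problems is due to Christiano (2014) and Moridomi et al. (2018). Representing a normalized vector by Gaussian signs, and combining this with a matrix Khintchine inequality, are ideas from the study of Riesz transforms (Pisier, 1988; Junge et al., 2018). Our contribution is the reduction from multiclass learning to these tools and the resulting mistake bound.

## 2. Problem Setting

On trial $t$ the learner sees $\mathbf x_t\in\mathbb R^n$, predicts a label $\hat y_t$ from the set $\mathcal Y_t$ of labels seen so far, and is told $y_t$. The full label set $\mathcal Y$ and its size $K$ are unknown. As in Fink et al. (2006), a trial is a mistake if $y_t\in\mathcal Y_t$ and $\hat y_t\ne y_t$. The number of mistakes is $M$.

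The learner is given a collection $\mathcal T$ of indicator functions $\tau:\mathcal Y\to\{0,1\}$ with feature maps $\boldsymbol\phi^\tau$, and its overlap $\rho=\max_r\sum_\tau\tau(r)\ge1$. Write
$$V_t^r=\big(\tau(r)\,\boldsymbol\phi^\tau(\mathbf x_t,r)\big)_{\tau\in\mathcal T}.$$
A hypothesis $U=(\mathbf u^\tau)_{\tau\in\mathcal T}$ gives class $r$ the score $\langle U,V_t^r\rangle$. Let
$$R=2\max_{t,r,\tau}\tau(r)\|\boldsymbol\phi^\tau(\mathbf x_t,r)\|,\qquad X=\max_t\|\mathbf x_t\|,\qquad C=\rho R^2\sum_\tau\|\mathbf u^\tau\|^2 .$$
Then $\|V_t^r-V_t^s\|^2\le\rho R^2$. We assume $2X\le R$. This holds for the multi-vector and hybrid methods of Fink et al., and is otherwise a matter of scaling the instances relative to the feature maps. Their Theorem 1 states that their algorithm satisfies
$$M\le L+C+\sqrt{LC},\tag{1}$$
where $L$ is the cumulative multiclass hinge loss of $U$.

We enlarge the family of competitors as follows.

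**Definition.** A *ranker* on a set $S\subseteq\mathcal Y$, $|S|\ge2$, is a family of vectors $\mathbf d_{rs}=-\mathbf d_{sr}\in\mathbb R^n$, each of norm one or zero, with the following property. For almost every $\mathbf g\in\mathbb R^n$ there are numbers $(z_r)_{r\in S}$ such that
$$\operatorname{sign}\langle\mathbf d_{rs},\mathbf g\rangle=\operatorname{sign}(z_r-z_s)\qquad\text{for all }r,s\in S .$$
We put $\mathbf d_{rs}=\mathbf 0$ when $r$ or $s$ lies outside $S$.

A competitor now consists of a hypothesis $U$ and finitely many rankers $\mathbf d^j$, on sets $S_j$ and with weights $\beta_j\ge0$. Its preference for $r$ over $s$ and its loss are
$$H_t(r,s)=\langle U,V_t^r-V_t^s\rangle+\sum_j\beta_j\langle\mathbf d^j_{rs},\mathbf x_t\rangle,\qquad
L=\sum_{t:\,y_t\in\mathcal Y_t}\ \max_{s\in\mathcal Y_t\setminus\{y_t\}}\big(1-H_t(y_t,s)\big)_+ .\tag{2}$$
An empty maximum is zero. With no rankers, this is the loss in Eq. (1). The learner is told nothing about the rankers, their sets or their weights. Three examples show what they add.

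**Geometric margins.** Any vectors $(\mathbf v^r)_{r\in\mathcal Y}$ define a ranker
$$\mathbf d_{rs}=\frac{\mathbf v^r-\mathbf v^s}{\|\mathbf v^r-\mathbf v^s\|}\qquad(\mathbf 0/0=\mathbf 0),\tag{3}$$
as is seen by taking $z_r=\langle\mathbf v^r,\mathbf g\rangle$. Here $\langle\mathbf d_{rs},\mathbf x\rangle$ is the signed distance from $\mathbf x$ to the boundary between $r$ and $s$. With $U=0$ and weight $1/\gamma$, Eq. (2) is the hinge loss at geometric margin $\gamma$, which we denote by $L_\gamma$. Every sharing hypothesis whose feature maps are linear in $\mathbf x$ has scores of the form $\langle\mathbf v^r,\mathbf x\rangle$. This example therefore covers all such hypotheses, whatever their indicator functions and norms.

**Unknown hierarchies.** Take a binary tree whose leaves are the classes, with a unit vector $\mathbf u_\nu$ at each internal node $\nu$. An instance moves left at $\nu$ if $\langle\mathbf u_\nu,\mathbf x\rangle>0$, and right otherwise. Put $\mathbf d_{rs}=\mathbf u_\nu$ when $r$ is in the left subtree of $\nu$ and $s$ is in the right subtree. This is a ranker: order the leaves by a depth-first search that always enters first the child preferred by $\mathbf g$. With weight $1/\gamma$, the loss on an example is at most the largest binary hinge loss along the path to its label. A learner that knows the tree can run one Perceptron per node, at complexity $(K-1)X^2/\gamma^2$.

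**Ensembles.** Sums of rankers can have zero loss on data that are not linearly separable. Label $(1,\pm3,-1)$ by 1, $(-1,1,\pm3)$ by 2, and $(\pm3,-1,1)$ by 3. Take $\mathbf d_{12},\mathbf d_{23},\mathbf d_{31}$ to be the three coordinate vectors, viewed as three two-class rankers of weight one. Their sum has zero loss. If a linear separator existed, averaging over the cyclic symmetry would give one with $\mathbf v^1-\mathbf v^2=(a,b,c)$ and $a+b+c=0$. It would need $a-c>3|b|$ and $a-b>3|c|$, which add up to the contradiction $3a>3|a|$.

In Sec. 4 we prove a bound of the form (1) against all these competitors at once. For the first two examples, and for any convex combination of such rankers, the complexity term is $O(R^2K\log^3K/\gamma^2)$. With randomized computation it is $O(R^2K\log^2K/\gamma^2)$.

## 3. Features for comparing classes

This section constructs the extra features and shows that they account for the performance of every ranker.

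Let $E$ be either $\mathbb R^n$ or $\mathbb R$, and give each class its own copy of $E\oplus\mathbb R$. For $\xi\in E$, let $\xi^{(r)}$ be $\xi$ placed in the copy of $E$ that belongs to $r$. Let $\mathbf e_r$ be the unit vector of the additional coordinate of $r$. Denote by $\mathcal Z$ the set of positive semidefinite matrices on the direct sum of these spaces in which the diagonal block of each class has trace at most one. Define
$$Z(\xi;r,s)=\tfrac12\big(\langle\xi^{(r)},Z\mathbf e_s\rangle-\langle\xi^{(s)},Z\mathbf e_r\rangle\big),\qquad
\psi(Z)=\operatorname{tr}Z-\ln\det(I+Z).$$
The first expression is linear in $Z$ and antisymmetric in $r,s$. For $Z\in\mathcal Z$ we have $|Z(\xi;r,s)|\le\|\xi\|$ and $0\le\psi(Z)\le\operatorname{tr}Z$.

The first lemma adapts the log-determinant analysis of Christiano (2014) and Moridomi et al. (2018).

**Lemma 1.** *Let $(\xi_i,r_i,s_i)_{i\le M}$ be arbitrary, let $0<\lambda_1\le\dots\le\lambda_M$, and let*
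$$Z_i=\operatorname*{argmax}_{Z\in\mathcal Z}\ \sum_{l<i}Z(\xi_l;r_l,s_l)-\lambda_i\psi(Z).\tag{4}$$
*Then every $Z\in\mathcal Z$ satisfies*
$$\sum_iZ(\xi_i;r_i,s_i)\le\sum_iZ_i(\xi_i;r_i,s_i)+\lambda_M\operatorname{tr}Z+2\sum_i\frac{\|\xi_i\|^2}{\lambda_i}.$$

**Proof.** Let $Z\in\mathcal Z$ and $P=I+Z$. The second derivative of $\psi$ at $Z$ in a symmetric direction $\Delta$ is $\|P^{-1/2}\Delta P^{-1/2}\|_F^2$. A vector $\mathbf a$ supported on one class satisfies $\langle\mathbf a,P\mathbf a\rangle\le2\|\mathbf a\|^2$. For two such vectors,
$$|\langle\mathbf a,\Delta\mathbf b\rangle|\le\|P^{1/2}\mathbf a\|\,\|P^{1/2}\mathbf b\|\,\|P^{-1/2}\Delta P^{-1/2}\|_F\le2\|\mathbf a\|\|\mathbf b\|\,\|P^{-1/2}\Delta P^{-1/2}\|_F .$$
The second derivative is thus at least $\Delta(\xi;r,s)^2/(4\|\xi\|^2)$ for all $\xi\ne0$ and all $r,s$.

Let $F_i$ be the objective in Eq. (4). Optimality of $Z_i$ and Taylor's theorem give
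$$F_i(Z)\le F_i(Z_i)-\frac{\lambda_i}{8\|\xi\|^2}\big(Z(\xi;r,s)-Z_i(\xi;r,s)\big)^2.\tag{5}$$
Put $\Phi_0=0$ and $\Phi_i=\max_{Z\in\mathcal Z}\,[F_i(Z)+Z(\xi_i;r_i,s_i)]$. Since $h-ch^2\le1/(4c)$ for $c>0$, Eq. (5) yields
$$\Phi_i\le F_i(Z_i)+Z_i(\xi_i;r_i,s_i)+2\|\xi_i\|^2/\lambda_i .$$
This also holds when $\xi_i=0$. Moreover $F_i(Z_i)\le\Phi_{i-1}$, because $\psi\ge0$ and the $\lambda_i$ are nondecreasing. Sum over $i$ and use $\Phi_M\ge\sum_iZ(\xi_i;r_i,s_i)-\lambda_M\operatorname{tr}Z$. ■

On its $l$-th mistake, our algorithm stores a triple $(\bar{\mathbf x}_l,r_l,s_l)$ consisting of the instance, its label and a rival label. Suppose that $i-1$ triples have been stored and the current instance is $\mathbf x\ne\mathbf 0$. For each integer $q\ge1$ we use Eq. (4) with
$$\lambda_i=2^{-q/2}\Big(\|\mathbf x\|^2+\sum_{l<i}\|\bar{\mathbf x}_l\|^2\Big)^{1/2}$$
to define a feature $f_q(r,s)$. There are two versions, each with an exponent $p$ that will appear in the bound.

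- **Direct features** ($p=3/2$). Take $E=\mathbb R^n$ and $\xi_l=\bar{\mathbf x}_l$, and set $f_q(r,s)=Z_i(\mathbf x;r,s)$.
- **Averaged features** ($p=1$). For $\mathbf g\in\mathbb R^n$, let $Z_i^{\mathbf g}$ solve Eq. (4) with $E=\mathbb R$ and $\xi_l=\langle\mathbf g,\bar{\mathbf x}_l\rangle$. Set $f_q(r,s)=\mathbb E\,Z_i^{\mathbf g}(\langle\mathbf g,\mathbf x\rangle;r,s)$, where $\mathbf g$ is a standard Gaussian vector.

For $\mathbf x=\mathbf 0$ we set $f_q=0$. In both versions $f_q$ is antisymmetric and $|f_q|\le\|\mathbf x\|$.

Fix the final list of $M$ triples, and let $f_{q,i}$ be the value of $f_q(r_i,s_i)$ on the trial of the $i$-th mistake. For $S\subseteq\mathcal Y$, let $\Omega_S$ be the maximum of $\sum_iZ(\xi_i;r_i,s_i)$ over the matrices $Z\in\mathcal Z$ supported on the classes of $S$. For averaged features, $\Omega_S$ denotes the expectation of this maximum over $\mathbf g$. In either case $\Omega_S\ge0$.

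We apply Lemma 1, leaving out triples with $\bar{\mathbf x}_i=\mathbf 0$, which contribute nothing. In the averaged version we apply it for each $\mathbf g$ and integrate, using $\mathbb E\langle\mathbf g,\mathbf x\rangle^2=\|\mathbf x\|^2$ and the fact that $\lambda_i$ does not depend on $\mathbf g$. A matrix supported on $S$ has trace at most $|S|$. With $Q_i=\sum_{l\le i}\|\bar{\mathbf x}_l\|^2$, we have $\sum_i\|\bar{\mathbf x}_i\|^2/\sqrt{Q_i}\le2\sqrt{Q_M}$ and $Q_M\le X^2M$. Hence
$$\Omega_S\le\sum_if_{q,i}+5X\sqrt{2^qM}\qquad\text{whenever }|S|\le2^q.\tag{6}$$

The next lemma is the main step. It bounds the total margin of any ranker by $\Omega_S$.

**Lemma 2.** *Let $\mathbf d$ be a ranker on $S$ and let $q=\lceil\log_2|S|\rceil$. For both versions of the features,*
$$\sum_i\langle\mathbf d_{r_is_i},\bar{\mathbf x}_i\rangle\le5\,q^{p}\,\Omega_S .$$

**Proof.** A triple with a label outside $S$ contributes to neither side, so we discard it. Put $T^{\mathbf g}_{rs}=\operatorname{sign}\langle\mathbf d_{rs},\mathbf g\rangle$. If $\mathbf d_{rs}$ is a unit vector, the component of $\mathbf g$ orthogonal to it has mean zero and is independent of $T^{\mathbf g}_{rs}$. Thus $\mathbb E[T^{\mathbf g}_{rs}\,\mathbf g]=\sqrt{2/\pi}\,\mathbf d_{rs}$, and the same holds if $\mathbf d_{rs}=\mathbf 0$. It follows that
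$$\sum_i\langle\mathbf d_{r_is_i},\bar{\mathbf x}_i\rangle=\sqrt{\pi/2}\ \mathbb E\sum_i\langle\mathbf g,\bar{\mathbf x}_i\rangle\,T^{\mathbf g}_{r_is_i}.\tag{7}$$

We next factor $T^{\mathbf g}$. For almost every $\mathbf g$ it has the form $\operatorname{sign}(z_r-z_s)$. Encode the distinct values of $z$ by strings of $q$ bits, preserving their order, and assign orthonormal vectors to all nonempty binary strings. Let $\mathbf a_r$ be the sum of the vectors of the $q$ nonempty prefixes of the code of $r$, with a plus sign if the prefix ends in 1 and a minus sign otherwise. Let $\mathbf b_s$ be the sum of the vectors of the strings obtained by flipping the last bit of a nonempty prefix of the code of $s$. The two sums have a common term only at the first position where the codes differ. Therefore
$$\langle\mathbf a_r,\mathbf b_s\rangle=T^{\mathbf g}_{rs},\qquad\|\mathbf a_r\|^2=\|\mathbf b_s\|^2=q.\tag{8}$$

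*Averaged features.* Assign $\mathbf a_r/\sqrt{2q}$ and $\mathbf b_r/\sqrt{2q}$ to the two coordinates of each class $r\in S$. Their Gram matrix $Z$ lies in $\mathcal Z$, is supported on $S$, and has $Z(\xi;r,s)=\xi\,T^{\mathbf g}_{rs}/(2q)$. The right side of Eq. (7) is therefore at most $\sqrt{2\pi}\,q\,\Omega_S\le5q\,\Omega_S$.

*Direct features.* Let $J_{rs}$ be the matrix indexed by $S$ with $1$ at position $(r,s)$, $-1$ at position $(s,r)$, and zeros elsewhere. For each coordinate $k\le n$, put $\Theta_k=\frac12\sum_i\bar x_{i,k}J_{r_is_i}$. The objective defining $\Omega_S$ is
$$\sum_{k,r,s}(\Theta_k)_{rs}\,Z_{(r,k),s},$$
where $(r,k)$ indexes coordinate $k$ in the copy of $E$ of class $r$, and $s$ indexes $\mathbf e_s$.

This semidefinite program is strictly feasible, so strong duality holds. For any $\omega>\Omega_S$, the multipliers of the trace constraints give a positive diagonal matrix $N$, indexed by $S$ and with $\operatorname{tr}N\le\omega$, such that
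$$\sum_k\mathbf u_k^\top\Theta_k\mathbf v\le\sum_k\mathbf u_k^\top N\mathbf u_k+\mathbf v^\top N\mathbf v\qquad\text{for all }\mathbf u_1,\dots,\mathbf u_n,\mathbf v\in\mathbb R^S .$$
Let $B_k=N^{-1/2}\Theta_kN^{-1/2}$. Substituting $\mathbf v=N^{-1/2}\mathbf w$ and $\mathbf u_k=\frac12N^{-1/2}B_k\mathbf w$ gives $\sum_k\|B_k\mathbf w\|^2\le4\|\mathbf w\|^2$. Since each $B_k$ is antisymmetric,
$$\sum_kB_kB_k^\top=\sum_kB_k^\top B_k\preceq4I .$$

We use the matrix Gaussian series inequality (Tropp, 2015, Theorem 4.1.1). For $d_1\times d_2$ matrices $B_k$ and independent standard Gaussians $g_k$, it states that
$$\mathbb E\Big\|\sum_kg_kB_k\Big\|\le\sqrt{2v\ln(d_1+d_2)},\qquad v=\max\Big\{\Big\|\sum_kB_kB_k^\top\Big\|,\Big\|\sum_kB_k^\top B_k\Big\|\Big\},$$
in operator norm. Hence $B^{\mathbf g}=\sum_kg_kB_k$ satisfies $\mathbb E\|B^{\mathbf g}\|\le\sqrt{8\ln(2|S|)}$. By Eq. (8) and the antisymmetry of $T^{\mathbf g}$,
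$$\sum_i\langle\mathbf g,\bar{\mathbf x}_i\rangle T^{\mathbf g}_{r_is_i}
=\sum_{r,s}B^{\mathbf g}_{rs}\big\langle\sqrt{N_{rr}}\,\mathbf a_r,\sqrt{N_{ss}}\,\mathbf b_s\big\rangle
\le\|B^{\mathbf g}\|\,q\operatorname{tr}N .$$
The right side of Eq. (7) is thus at most $2\sqrt{\pi\ln(2|S|)}\,q\,\omega$. Finally, $\ln(2|S|)\le2q\ln2$ and $2\sqrt{2\pi\ln2}<5$. Let $\omega$ decrease to $\Omega_S$. ■

## 4. A mixing framework with rankers

We now append the comparison features to those of the sharing structure. They need not be computed exactly. When $i-1$ triples are stored and the instance is $\mathbf x$, any antisymmetric $\hat f_q$ will do, provided that for all $r,s\in\mathcal Y_t$,
$$|\hat f_q(r,s)|\le\|\mathbf x\|,\qquad|\hat f_q(r,s)-f_q(r,s)|\le\|\mathbf x\|\sqrt{2^q/i}.\tag{9}$$
We take $\hat f_q=0$ whenever $2^q\ge i$, so at most $\log_2i$ features have to be computed. Given $\epsilon\in(0,1]$, set $\sigma_q^2=4\epsilon\rho\,2^{-q}$ and
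$$A_t(r,s)=\big(V_t^r-V_t^s,\ \sigma_1\hat f_1(r,s),\ \sigma_2\hat f_2(r,s),\ \dots\big).$$
The algorithm is shown in Fig. 1. Setting $\epsilon=0$ would give the algorithm of Fink et al., up to the handling of ties.

> **Input:** $\mathcal T$, its feature maps, and $\epsilon\in(0,1]$
>
> **Initialize:** $W=0$, $\mathcal Y_1=\emptyset$, and an empty list of triples
>
> **For** $t=1,2,\dots$
>
> 1. Receive $\mathbf x_t$ and compute features satisfying Eq. (9).
> 2. Predict $\hat y_t=\operatorname{argmax}_{r\in\mathcal Y_t}\min_{s\in\mathcal Y_t\setminus\{r\}}\langle W,A_t(r,s)\rangle$. If $|\mathcal Y_t|\le1$, predict the known label, if there is one.
> 3. Receive $y_t$. On a mistake, let $s$ minimize $\langle W,A_t(y_t,s)\rangle$ over $\mathcal Y_t\setminus\{y_t\}$, add $A_t(y_t,s)$ to $W$, and store $(\mathbf x_t,y_t,s)$.
> 4. Set $\mathcal Y_{t+1}=\mathcal Y_t\cup\{y_t\}$.

*Figure 1. The mixing algorithm with comparison features.*

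We first check that the algorithm can be run in polynomial time, counting arithmetic operations and inner products. Compress a matrix $Z\in\mathcal Z$ to the classes already seen and, within $E$, to the span of the stored $\xi_l$. This preserves feasibility and the linear part of Eq. (4). It does not increase $\psi$, by eigenvalue interlacing and the monotonicity of $z-\ln(1+z)$ on $z\ge0$. The unique maximizer is therefore supported on this subspace, whose dimension is at most $i|\mathcal Y_t|$. In particular, $\mathcal Y$ need not be known. Instances enter only through inner products, so Mercer kernels can be used.

By Eq. (5), any feasible matrix whose objective is within $\lambda_i/(8i)$ of the optimum yields direct features satisfying Eq. (9). After division by $\lambda_i$, the vectors in the linear part have norm at most $2^{q/2}\le\sqrt i$. Projected gradient ascent thus finds such a matrix deterministically, in time polynomial in $|\mathcal Y_t|$ and $i$.

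For averaged features, the Gaussian variables $\langle\mathbf g,\bar{\mathbf x}_l\rangle$ and $\langle\mathbf g,\mathbf x\rangle$ are sampled jointly from the Gram matrix of the instances. Solving each sampled program to within $\lambda_i/(32i)$ introduces a bias of at most $\|\mathbf x\|/(2\sqrt i)$. Each sample has second moment at most $\|\mathbf x\|^2$. For every unordered pair, take a median of means of $O(i\log(2t/\delta))$ fresh samples and clip it to $[-\|\mathbf x\|,\|\mathbf x\|]$. A union bound over pairs, features and trials shows that Eq. (9) holds throughout with probability at least $1-\delta$, even if the examples are chosen adaptively.

**Theorem 1.** *Run the algorithm of Fig. 1 on any sequence of examples, with features satisfying Eq. (9). Consider any hypothesis $U$ and any rankers on sets $S_j$ with weights $\beta_j\ge0$. Let $L$ be the loss in Eq. (2), and define $D$ by*
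$$\sqrt D=\sqrt{(1+\epsilon)\,C}+\frac{30R}{\sqrt\epsilon}\sum_j\beta_j\sqrt{|S_j|}\ \big\lceil\log_2|S_j|\big\rceil^{p},$$
*where $p=3/2$ for direct features and $p=1$ for averaged features. Then $M\le L+\sqrt{DM}$, and hence*
$$M\le L+D+\sqrt{LD}.$$

**Proof.** On a mistake, the chosen rival $s$ satisfies $\langle W,A_t(y_t,s)\rangle\le0$. Otherwise the minimum in step 2 would be positive for $y_t$ and, by antisymmetry, negative for every other class, so $y_t$ would have been predicted. Also,
$$\|A_t(y_t,s)\|^2\le\rho R^2+X^2\sum_{q\ge1}\sigma_q^2\le(1+\epsilon)\rho R^2 .$$
As in Novikoff (1962), each update increases $\|W\|^2$ by at most this amount. The final vector therefore satisfies
$$\|W\|^2\le(1+\epsilon)\rho R^2M.\tag{10}$$

Let $t_i$ be the trial of the $i$-th mistake. The first block of $W$ is $\sum_i(V_{t_i}^{r_i}-V_{t_i}^{s_i})$, so Cauchy–Schwarz gives
$$\sum_i\langle U,V_{t_i}^{r_i}-V_{t_i}^{s_i}\rangle\le\sqrt{(1+\epsilon)CM}.\tag{11}$$

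Let $\hat f_{q,i}$ be the approximation used for $f_{q,i}$. The $q$-th extra coordinate of $W$ is $\sigma_q\sum_i\hat f_{q,i}$. By Eq. (10) and $\epsilon\le1$,
$$\sum_i\hat f_{q,i}\le R\sqrt{2^qM/(2\epsilon)} .$$
By Eq. (9), $\sum_i|f_{q,i}-\hat f_{q,i}|\le2X\sqrt{2^qM}$. Take $q=\lceil\log_2|S_j|\rceil$, so that $|S_j|\le2^q\le2|S_j|$. Using Eq. (6) and $X\le R/2$, we obtain
$$\Omega_{S_j}\le\Big(\frac1{\sqrt{2\epsilon}}+\frac72\Big)R\sqrt{2^qM}\le6R\sqrt{|S_j|M/\epsilon}.$$
Lemma 2 now yields
$$\sum_i\langle\mathbf d^j_{r_is_i},\bar{\mathbf x}_i\rangle\le30R\,\big\lceil\log_2|S_j|\big\rceil^p\sqrt{|S_j|M/\epsilon}.\tag{12}$$

The loss on trial $t_i$ is at least $1-H_{t_i}(r_i,s_i)$. Summing over the mistakes and applying Eqs. (11) and (12) gives
$$M-L\le\sum_iH_{t_i}(r_i,s_i)\le\sqrt{DM}.$$
This implies $\sqrt M\le\sqrt D+\sqrt L$. Substituting into $M\le L+\sqrt{DM}$ completes the proof. ■

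With no rankers, Theorem 1 is Eq. (1) with $(1+\epsilon)C$ in place of $C$. If the feature maps do not depend on the class, as in the multi-vector method, then $\|V_t^r-V_t^s\|^2\le\rho R^2/2$. The factor $1+\epsilon$ then becomes $\frac12+\epsilon$, so the choice $\epsilon=\frac12$ retains Eq. (1) exactly.

From now on let $\epsilon$ be a constant. Taking $U=0$ and the ranker of Eq. (3) gives, for all linear classifiers and all $\gamma>0$ simultaneously,
$$M\le L_\gamma+D+\sqrt{L_\gamma D},\qquad D=O\!\Big(\frac{R^2K\log^{2p}K}{\gamma^2}\Big).\tag{13}$$
The same $D$ serves for every label tree, and for every ensemble of total weight $1/\gamma$, however many members it has.

The freedom to choose the sets $S_j$ also lets the margin vary from pair to pair. Suppose that there are distinct vectors $\mathbf v^r$ and numbers $\gamma_{rs}=\gamma_{sr}>0$ such that
$$\langle\mathbf v^{y_t}-\mathbf v^s,\mathbf x_t\rangle\ge\gamma_{y_ts}\|\mathbf v^{y_t}-\mathbf v^s\|\qquad\text{for all }t\text{ and }s\ne y_t.\tag{14}$$
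Give the edge $\{r,s\}$ of the complete graph on $\mathcal Y$ the weight $\gamma_{rs}^{-2}$. The all-pairs bound is $X^2$ times the total weight of this graph. Our bound depends only on $\Gamma$, the maximum weight of a spanning tree.

**Corollary 1.** *Under Eq. (14), $M=O(R^2\,\Gamma\log^{2p+1}K)$.*

**Proof.** Let $b_r=\max_s1/\gamma_{rs}$. Number the classes so that $b_1\ge\dots\ge b_K$, and put $b_{K+1}=0$. For $j\ge2$, restrict the ranker of Eq. (3) to $S_j=\{1,\dots,j\}$ and give it weight $\beta_j=b_j-b_{j+1}$. The pair $r,s$ receives total weight $\min\{b_r,b_s\}\ge1/\gamma_{rs}$, so $L=0$ with $U=0$. Summation by parts and Cauchy–Schwarz give
$$\sum_j\beta_j\sqrt j\le\sum_j\frac{b_j}{\sqrt j}\le\Big((1+\ln K)\sum_jb_j^2\Big)^{1/2}.$$
Let each vertex select its heaviest edge, breaking ties by a fixed order on the edges. The selected edges form a forest, and each is selected at most twice. Hence $\sum_jb_j^2\le2\Gamma$, and Theorem 1 applies. ■

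## 5. Hard sequences

We give two explicit constructions. The first shows that Eq. (13) cannot be obtained by a better analysis of the original algorithm. It is a constant-margin version of the weight explosion exhibited by Diakonikolas et al. (2026).

**Proposition 1.** *For every $K\ge4$ there is a set of fewer than $3K$ examples, with at most $K$ labels, that has geometric margin at least $X/40$ and the following property. Run the algorithm of Fink et al. with any $\mathcal T$, with $\boldsymbol\phi^\tau(\mathbf x,r)=\mathbf x$, and with ties broken by a fixed order of the classes. If the examples are presented cyclically for long enough, it makes at least $(2^{K-3}-1)/(126\rho)$ mistakes.*

**Proof.** Let $\mathbf e_0,\dots,\mathbf e_{K-1}$ be orthonormal. The examples are
$$\begin{aligned}
\mathbf x_r&=\mathbf e_0+5\mathbf e_r+2\mathbf e_{r+1}&&\text{with label }r+1,&&1\le r\le K-2,\\
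\mathbf x'_r&=4\mathbf e_0+3\mathbf e_r&&\text{with label }0,&&2\le r\le K-2,\\
\mathbf x''_r&=3\mathbf e_0-10\mathbf e_{r-1}+4\mathbf e_r+2\mathbf e_{r+1}&&\text{with label }r,&&2\le r\le K-2.
\end{aligned}$$
They satisfy $X=\sqrt{129}$ and $\mathbf x_r=2\mathbf x_{r-1}+\mathbf x''_r-\mathbf x'_r$.

Take $\mathbf v^s=8^s(\mathbf e_s-\mathbf e_0)$, so that $\mathbf v^0=\mathbf 0$. A class $s\ge1$ has score $8^s$ on its own examples and at most $-8^s$ on all others, except that class $r$ has score $4\cdot8^r$ on $\mathbf x_r$. Every gap between the correct class $y$ and a rival $s$ is therefore at least $\frac4{9\sqrt2}(\|\mathbf v^y\|+\|\mathbf v^s\|)$. The geometric margin is at least $\frac4{9\sqrt2}>X/40$.

If the algorithm errs infinitely often, we are done. Otherwise its final class vectors $\mathbf w^r=\sum_\tau\tau(r)\mathbf w^\tau$ are integral and classify every example correctly. Put $\boldsymbol\omega^r=\mathbf w^r-\mathbf w^0$ and $\mu_r=\langle\boldsymbol\omega^{r+1},\mathbf x_r\rangle$. Then $\mu_1\ge0$. For $r\ge2$ we have $\langle\boldsymbol\omega^r,\mathbf x''_r\rangle\ge0\ge\langle\boldsymbol\omega^r,\mathbf x'_r\rangle$, and the fixed order for ties makes one of these inequalities strict. Thus
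$$\mu_r\ge\langle\boldsymbol\omega^r,\mathbf x_r\rangle=2\mu_{r-1}+\langle\boldsymbol\omega^r,\mathbf x''_r-\mathbf x'_r\rangle\ge2\mu_{r-1}+1 ,$$
and so $\mu_{K-2}\ge2^{K-3}-1$. A mistake changes $\boldsymbol\omega^{K-1}$ by a vector of norm at most $2\rho X$. It therefore changes $\mu_{K-2}$ by at most $2\rho\sqrt{129\cdot30}<126\rho$. ■

For the multi-vector method, Eq. (1) now shows that $L+C=2^{\Omega(K)}$ for every $U$ on this sequence. Bounds that remove the square-root term but keep $L$ and $C$ are exponential here as well. Our algorithm makes $O(K\log^{2p}K)$ mistakes on it.

The second construction shows that Eq. (13) and Corollary 1 are tight up to logarithmic factors.

**Proposition 2.** *Fix $K\ge2$ and a deterministic learner, with no limit on its running time. There are sequences in a unit ball with the following properties.*

*(a) Given $\gamma\le1/5$ and an integer $m\ge1/(4\gamma^2)$, the learner makes $M=(K-1)m$ mistakes, and some linear classifier satisfies $M=L_\gamma+\sqrt{(K-1)M}/(2\gamma)$.*

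*(b) Given any margins $\gamma_{rs}\le1/5$, Eq. (14) holds and the learner makes at least $\Gamma/16$ mistakes.*

**Proof.** Take vertex-disjoint stars on the classes. For a leaf $j$, let $c(j)$ be its center and let $m_j\ge1$ be an integer. Let all vectors $\mathbf e_r$ and $\mathbf e_{j,l}$ be orthonormal. First present $\mathbf e_r$ with label $r$, for every class $r$. Then, for each leaf $j$ and each $l\le m_j$, present the unit vector
$$\tfrac12(\mathbf e_j+\mathbf e_{c(j)})+\tfrac1{\sqrt2}\,\mathbf e_{j,l}.$$
Give it a label in $\{j,c(j)\}$ that the learner did not predict. Put $\zeta_{j,l}=1$ if this label is $j$, and $\zeta_{j,l}=-1$ otherwise. The learner makes $\sum_jm_j$ mistakes.

Define $\mathbf v^j=\frac12\mathbf e_j+(2m_j)^{-1/2}\sum_l\zeta_{j,l}\mathbf e_{j,l}$ for leaves, and $\mathbf v^r=\frac12\mathbf e_r$ for all other classes. All pairwise distances are at most $\sqrt{3/2}$, and $\|\mathbf v^j-\mathbf v^{c(j)}\|=1$. On the example $(j,l)$, class $c(j)$ scores $\frac14$, class $j$ scores $\frac14+\zeta_{j,l}/(2\sqrt{m_j})$, and the others score zero. The geometric margin between $j$ and $c(j)$ is thus exactly $1/(2\sqrt{m_j})$. All other margins, including those of the initial examples, exceed $1/5$.

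For (a), use a single star with $K-1$ leaves and $m_j=m$. Then $L_\gamma=M\big(1-1/(2\gamma\sqrt m)\big)$, which is the claimed identity.

For (b), root a maximum spanning tree and split its edges by the parity of their depth. Each part is a union of vertex-disjoint stars, and one part has weight at least $\Gamma/2$. Use that part, with $m_j=\lfloor1/(4\gamma_{jc(j)}^2)\rfloor\ge1/(8\gamma_{jc(j)}^2)$. ■

## 6. Discussion

The guarantee of the mixing Perceptron extends, in polynomial time, to competitors that have no useful representation by scores of small norm. It covers geometric margins on non-separable data, as well as ensembles that no linear classifier represents. It also answers one form of the question of Fink et al. about unknown structure: for label trees with a common margin, not knowing the hierarchy costs only a polylogarithmic factor in the complexity term.

Three limitations remain. Eq. (13) and Proposition 2 differ by a factor of $\log^2K$, or $\log^3K$ with deterministic computation. The convex programs make each trial much more expensive than a Perceptron step, and we have not evaluated the algorithm experimentally. Finally, the complexity of a ranker grows with the number of classes it covers, even when a single separator accounts for most of the difficulty. Theorem 1 therefore does not recover the value of $C$ for an arbitrary unknown collection $\mathcal T$.

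## References

Beygelzimer, A., Orabona, F., & Zhang, C. (2017). Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret. *ICML*.

Christiano, P. (2014). Online local learning via semidefinite programming. *STOC*.

Dekel, O., Keshet, J., & Singer, Y. (2004). Large margin hierarchical classification. *ICML*.

Diakonikolas, I., Iakovidis, G., & Ma, M. (2026). Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428.

Fink, M., Shalev-Shwartz, S., Singer, Y., & Ullman, S. (2006). Online multiclass learning by interclass hypothesis sharing. *ICML*.

Guruganesh, G., Liu, A., Schneider, J., & Wang, J. (2021). Margin-independent online multiclass learning via convex geometry. *NeurIPS*.

Hazan, E., Kale, S., & Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. *COLT*.

Junge, M., Mei, T., & Parcet, J. (2018). Noncommutative Riesz transforms: dimension free bounds and Fourier multipliers. *Journal of the European Mathematical Society, 20*.

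Moridomi, K., Hatano, K., & Takimoto, E. (2018). Online linear optimization with the log-determinant regularizer. *IEICE Transactions on Information and Systems*. arXiv:1710.10002.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.

Pisier, G. (1988). Riesz transforms: a simpler analytic proof of P. A. Meyer's inequality. *Séminaire de Probabilités XXII*.

Platt, J., Cristianini, N., & Shawe-Taylor, J. (2000). Large margin DAGs for multiclass classification. *NIPS 12*.

Rachkovskij, D., Osipov, E., Volkov, O., De Silva, D., & Kleyko, D. (2026). Multiclass linear perceptrons with multiplicative margins. arXiv:2608.30028.

Sakaue, S., Bao, H., Tsuchiya, T., & Oki, T. (2024). Online structured prediction with Fenchel–Young losses and improved surrogate regret for online multiclass classification with logistic loss. *COLT*.

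Tatsumi, K., & Tanino, T. (2014). Support vector machines maximizing geometric margins for multi-class classification. *TOP, 22*.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning, 8*.

van der Hoeven, D. (2020). Exploiting the surrogate gap in online multiclass classification. *NeurIPS*.
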